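\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\textbf{Learning Multi-Head Attention on Every Input from Noisy Data \\ via Function Identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An obstacle to learning softmax attention from noisy outputs is that different heads can nearly cancel, so the parameters cannot be estimated stably. Existing guarantees avoid this obstacle by assuming that the heads are well conditioned. We show that no such assumption is needed to identify the function that the layer computes. For $H$ heads with arbitrary attention logits and bounded values, a vocabulary of size $V$, and contexts of length $n$, our algorithm predicts accurately on \emph{every} input using $(nV)^{O(\log H+\log\log V)}$ samples and time, at constant accuracy and noise level. It needs no queries if the training sequences come from a P\'olya urn, a standard model of word repetition. We show that $V^{\Omega(\log H)}$ observations are necessary even with adaptive queries, and that $n^{\Omega(H)}$ are necessary if the training sequences are short or have independent uniform tokens. We also obtain a quasi-polynomial query algorithm for tokens in $\mathbb{R}^d$, assuming only bounds on the norms of the weights. These algorithms rest on one observation: the output on a context is nearly the negative of the median eigenvalue of a matrix of outputs on contexts with fewer distinct tokens.
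\end{abstract}

\section{Introduction}

Sequence models are routinely applied to combinations of tokens that never occurred in their training data. Thus, we would like to know when noisy observations of such a model determine its behavior on all inputs. This question is not understood even for a single layer of multi-head softmax attention.

Recent work has approached it by recovering the parameters. \citet{chenli} learn a layer from random examples under non-degeneracy conditions on the heads. \citet{bhattamishra} recover a single head from queries, also with noise under norm and margin conditions, and observe that the parameters of several heads are not identifiable. \citet{kimkim} recover a canonical form of any number of heads from polynomially many exact queries. With approximate outputs, however, their error bound depends on the conditioning of the model, and they show that no uniform bound on the parameter error is possible, already for two heads. These results leave open whether an \emph{arbitrary} attention layer can be learned from noisy outputs at a cost that is subexponential in the number of heads.

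We answer this question by establishing \emph{function identification}, a notion introduced by \citet{xu} for quadratic and ReLU networks. A quadratic network $x^\top\theta\theta^\top x$ does not determine its factor $\theta$. They observe that the data nevertheless determine the product $\theta\theta^\top$ stably, which is enough to predict well under any covariate shift.

Attention contains a similar product. Cut a context into two parts in $m$ different ways, and form the $m\times m$ matrix of outputs obtained by joining the first part of one cut to the second part of another. We show that this matrix is very close to a product of two thin factors. We never estimate the factors. Instead, we note that every diagonal entry equals the output on the original context, and that the constant diagonal of a low-rank matrix is a Lipschitz function of its other entries. If the cuts come from an error-correcting code, then each of those entries involves a constant fraction fewer distinct tokens. By recursion, the whole function is stably determined by contexts with about $\log H$ distinct tokens.

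As a consequence, every attention layer over a finite vocabulary can be identified in quasi-polynomial time (Theorem~\ref{thm:main}). We prove that a quasi-polynomial cost is unavoidable, and that our exponent is optimal up to a constant factor over a wide range of parameters. We also prove that the cost becomes exponential in $H$ if the training sequences are short or have independent uniform tokens (Theorem~\ref{thm:lower}). Finally, we treat the continuous-token query model of \cite{bhattamishra,kimkim}, where we remove all conditioning assumptions at quasi-polynomial cost (Theorem~\ref{thm:cont}).

\textbf{Related work.}
Linear attention is a linear model in a feature space of polynomial dimension, which yields efficient learning and a test for identifiability~\citep{yau}. Softmax attention is instead a rational function of degree $H$ in the token counts (see, e.g.,~\cite{hsuxu}), and in general it has exponentially many coefficients in $H$. \citet{kimkim} separate the heads by repeating tokens and interpolating such rational functions. Repeated tokens are essential for us as well, but we do not separate the heads.

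There has also been work on learning low-rank language models from queries without conditioning assumptions~\citep{liumoitra,golowich}. It bounds the error on sequences generated by the model, whereas we bound the error on every sequence. Work on length generalization~\citep{izzo} starts from agreement on all sequences up to some length; we ask how many noisy observations are needed.

Appendix~\ref{app:related} describes the origins of our techniques and says which parts are new.

\section{Problem Formulation}

Let $\{f_\theta\}_{\theta\in\Theta}$ be a family of real-valued models. The learner sees $N$ pairs $(x_i,y_i)$ with $y_i=f_{\theta^*}(x_i)+\xi_i$. Here, $\theta^*\in\Theta$ is unknown, and each $\xi_i$ is mean-zero $\sigma$-subgaussian noise, independent of $x_i$ and of the earlier observations. The inputs are either i.i.d.\ \emph{samples} from a distribution $p$, or \emph{queries} chosen by the learner, possibly adaptively. The learner outputs a function $\hat f$, which need not belong to the family. We use the following finite-sample form of the notion in~\cite{xu}.

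\begin{definition}
A learner \emph{$(\epsilon,\delta)$-identifies} the family on a set $\mathcal{X}$ if, for every $\theta^*\in\Theta$,
\[
\mathbb{P}\Big[\sup_{x\in\mathcal{X}}|\hat f(x)-f_{\theta^*}(x)|\le\epsilon\Big]\ge1-\delta .
\]
\end{definition}

On this event, the loss $L_q(\hat f)=\mathbb{E}_{q(x)}[(\hat f(x)-f_{\theta^*}(x))^2]$ is at most $\epsilon^2$ for all test distributions $q$ on $\mathcal{X}$ simultaneously. Throughout, $\mathbb{N}=\{0,1,2,\dots\}$, $\log$ is the natural logarithm, $\|z\|_0$ is the number of nonzero entries of $z$, and $O(\cdot)$ hides universal constants. Running times count arithmetic operations and eigenvalue computations; the latter need only be approximate.

\section{Function Identification of Attention Layers}
\label{sec:main}

\subsection{Attention Layers}

We consider a layer with $H$ heads and no positional encoding, read out at the final position. The vocabulary is $[V]$, where $V\ge2$. The output depends only on the final token $a\in[V]$ and on the vector $z\in\mathbb{N}^V$ that counts the preceding tokens, which we call the \emph{context}:
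\begin{align}
\label{eq:model}
f_\theta(a,z)=\sum_{h=1}^H\frac{w_h(a,a)v_h(a,a)+\sum_{j=1}^Vz_jw_h(a,j)v_h(a,j)}{w_h(a,a)+\sum_{j=1}^Vz_jw_h(a,j)} .
\end{align}
The parameters $\theta$ are the weights $w_h(a,j)>0$ and the values $v_h(a,j)\in\mathbb{R}$. The usual layer has $w_h(a,j)=\exp(e_j^\top W_he_a)$ and $v_h(a,j)=v_h^\top e_j$ for embeddings $e_j$; these may be unknown and of any dimension. Vector outputs can be handled one coordinate at a time. We want to predict on $\mathcal{X}_n=\{(a,z):\|z\|_1\le n\}$, where $n\ge1$. The set $\Theta$ is defined by a single condition.

\begin{assumption}
\label{as:bounded}
$\sum_{h=1}^H\max_{a,j}|v_h(a,j)|\le B$.
\end{assumption}

In particular, the logits are unrestricted, heads may coincide or cancel, and $H$ need only be an upper bound on their number. Fix an accuracy $0<\epsilon\le B$, and let
\begin{align}
\label{eq:params}
t=\min\big\{t'\in\mathbb{N}:\ t'\ge24,\ e^{t'/8}>64Ht'^3\log(eVB/\epsilon)\big\},\qquad r=4t,\qquad\eta=\epsilon V^{-2r}.
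\end{align}
Thus, $r=O(\log H+\log\log(eVB/\epsilon))$. We call $\mathcal{S}=\{(a,z)\in\mathcal{X}_{2n}:\|z\|_0\le r\}$ the set of \emph{sparse} inputs. The training distribution must cover these inputs.

\begin{assumption}
\label{as:cover}
There exists $\alpha>0$ such that $p(x)\ge\alpha$ for every $x\in\mathcal{S}$.
\end{assumption}

A learner that can make queries may take $p$ to be uniform on $\mathcal{S}$. A more natural example is the \emph{P\'olya urn}, a standard model of the tendency of words to recur within a document~\citep{madsen}. Draw $a\in[V]$ and a context length in $\{0,\dots,2n\}$ uniformly. Then, let the $i$th context token be uniform on $[V]$ with probability $1/i$, and otherwise a copy of a uniformly chosen earlier context token. This distribution does not depend on $H$, $B$ or $\epsilon$. Appendix~\ref{app:urn} shows that both examples admit $\alpha=(3nV)^{-(r+1)}$.

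\subsection{Extending a Function from Sparse Inputs}
\label{sec:extend}

This subsection applies to any function $G:\mathbb{K}^D\to\mathbb{R}$, where $\mathbb{K}\in\{\mathbb{N},\mathbb{Z}\}$, and to any integer $t\ge24$. Let $r=4t$ and $m=\lceil e^{t/8}\rceil$. Fix a code $\mathcal{C}\subseteq\{0,1\}^t$ of $m$ words with pairwise Hamming distances at least $t/4$. Greedy selection finds one in time $2^{O(t)}$, since by Hoeffding's inequality a ball of radius $t/4$ contains at most $2^te^{-t/8}$ words.

Suppose that $s=\|z\|_0>r$. List the support of $z$ so that $|z_{j_1}|\le\dots\le|z_{j_s}|$, and let $b=\lfloor s/(4t)\rfloor$. Divide the $tb$ pairs $(j_1,j_2),\dots,(j_{2tb-1},j_{2tb})$ into $t$ groups of $b$ pairs. Let $z^{i,0}$ be the restriction of $z$ to the first members of the pairs in group $i$, and $z^{i,1}$ its restriction to the second members. Let $z^\circ$ be the restriction of $z$ to the remaining coordinates. For $c,c'\in\mathcal{C}$, define
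\begin{align}
\label{eq:splice}
z[c,c']=\underbrace{z^\circ+\sum_{i=1}^tz^{i,c_i}}_{\text{row part}}\;+\;\underbrace{\sum_{i=1}^tz^{i,1-c'_i}}_{\text{column part}} .
\end{align}
We call $\big(G(z[c,c'])\big)_{c,c'\in\mathcal{C}}$ the \emph{splice matrix} of $G$ at $z$. Since $z[c,c]=z$, its diagonal entries all equal $G(z)$. The other entries involve inputs that are sparser than $z$ and barely longer.

\begin{lemma}
\label{lem:splice}
If $c\ne c'$, then $\|z[c,c']\|_0\le\frac{31}{32}s$ and $\|z[c,c']\|_1\le(1+2/s)\|z\|_1$.
\end{lemma}

The proof is in Appendix~\ref{app:splice}. Next, we show how to read off the diagonal. For $A\in\mathbb{R}^{m\times m}$, let $\operatorname{med}(A)$ be the $\lceil m/2\rceil$th largest eigenvalue of $(A+A^\top)/2$. We call $A$ \emph{$\eta$-thin} if it is entrywise within $\eta$ of a matrix of rank less than $m/4$.

\begin{lemma}
\label{lem:median}
Let $M$ be $\eta$-thin, with all diagonal entries equal to $\mu$. Let $\hat M$ have zero diagonal, and let its other entries be within $\kappa$ of those of $M$. Then $|\operatorname{med}(\hat M)+\mu|\le(m-1)\kappa+m\eta$.
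\end{lemma}

The proof is in Appendix~\ref{app:median}. The bound involves no singular values of $M$; this is why we need no conditioning assumption. Algorithm~\ref{alg:extend} applies it recursively.

\begin{algorithm}[t]
\begin{algorithmic}
\Procedure{Extend}{$z$}
\If{$\|z\|_0\le r$}
\State \Return the table entry $\tilde G(z)$
\EndIf
\For{$c,c'\in\mathcal{C}$}
\State $\hat M_{cc'}\gets0$ if $c=c'$, and $\hat M_{cc'}\gets\textsc{Extend}(z[c,c'])$ otherwise
\EndFor
\State \Return $-\operatorname{med}(\hat M)$, computed to within $\eta$
\EndProcedure
\end{algorithmic}
\caption{Extension of a Table $\tilde G$ of Estimates on Sparse Inputs}
\label{alg:extend}
\end{algorithm}

\begin{lemma}
\label{lem:extend}
Let $L>0$. Suppose that for every $z\in\mathbb{K}^D$ with $\|z\|_1\le2L$,
\begin{itemize}
\item if $\|z\|_0\le r$, then $|\tilde G(z)-G(z)|\le\eta$, and
\item if $\|z\|_0>r$, then the splice matrix of $G$ at $z$ is $\eta$-thin.
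\end{itemize}
Then, for every $s\ge1$ and every $z$ with $\|z\|_1\le L$ and $\|z\|_0\le s$, Algorithm~\ref{alg:extend} makes at most $2s^{4r}$ calls and returns a number within $s^{2r}\eta$ of $G(z)$.
\end{lemma}

The proof is in Appendix~\ref{app:extend}.

\subsection{Robust Generalization}

It remains to show that attention has thin splice matrices. The weights can span arbitrarily many orders of magnitude. However, each splice matrix is built from only $2t+1$ blocks of tokens, so it sees few of these scales.

\begin{lemma}
\label{lem:rank}
Under Assumption~\ref{as:bounded}, for all integers $t\ge24$ and $k\ge1$ and every $a\in[V]$, each splice matrix of $f_\theta(a,\cdot)$ is entrywise within $3^{-k}B$ of a matrix of rank at most $2Hkt^2$.
\end{lemma}

The proof is in Appendix~\ref{app:rank}. Our estimator is as follows. For each $x\in\mathcal{S}$, let $\tilde f(x)$ be the average of the labels observed at $x$, or zero if there are none. Then, let $\hat f(a,z)$ be the output of Algorithm~\ref{alg:extend} on $z$, with the table $\tilde f(a,\cdot)$ and the parameters in (\ref{eq:params}).

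\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:bounded}, any table with $\sup_{\mathcal{S}}|\tilde f-f_{\theta^*}|\le\eta$ yields $\sup_{\mathcal{X}_n}|\hat f-f_{\theta^*}|\le\epsilon$. Each prediction takes time $V^{O(r)}$. If Assumption~\ref{as:cover} also holds, then our estimator $(\epsilon,\delta)$-identifies the family on $\mathcal{X}_n$ whenever
\[
N\ge\frac{8}{\alpha}\left(1+\frac{\sigma^2}{\eta^2}\right)\log\frac{3}{\alpha\delta}.
\]
In particular, with queries or with samples from the P\'olya urn, it suffices to take
\[
N=(nV)^{O(\log H+\log\log(eVB/\epsilon))}\left(1+\frac{\sigma^2}{\epsilon^2}\right)\log\frac2\delta .
\]
\end{theorem}

\begin{proof}
Take $k=\lceil\log_3(B/\eta)\rceil$ in Lemma~\ref{lem:rank}, so that the entrywise error is at most $\eta$. We have
\[
k\le1+\log(B/\epsilon)+8t\log V\le8t\log(eVB/\epsilon).
\]
Thus, by (\ref{eq:params}), the rank is at most
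\begin{align}
\label{eq:thin}
2Hkt^2\le16Ht^3\log(eVB/\epsilon)<e^{t/8}/4\le m/4 .
\end{align}
Hence, all splice matrices are $\eta$-thin. Lemma~\ref{lem:extend} with $L=n$ and $s=V$ bounds the error by $V^{2r}\eta=\epsilon$, and also gives the running time.

Next, fix $x\in\mathcal{S}$. By the Chernoff bound, $x$ is sampled at least $N\alpha/2$ times, except with probability $e^{-N\alpha/8}\le\alpha\delta/3$. In that case, $|\tilde f(x)-f_{\theta^*}(x)|>\eta$ has conditional probability at most $2e^{-N\alpha\eta^2/(4\sigma^2)}\le2\alpha\delta/3$. Assumption~\ref{as:cover} implies $|\mathcal{S}|\le1/\alpha$, so a union bound shows that the table is accurate with probability at least $1-\delta$. The last claim follows by taking $\alpha=(3nV)^{-(r+1)}$.
\end{proof}

The first part of the theorem is deterministic, so it also covers adversarial errors of size $\eta$. It further implies that any attention layer with sufficiently small loss under $p$ generalizes robustly, however it was trained.

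\begin{corollary}
Let $\theta,\theta^*$ satisfy Assumption~\ref{as:bounded}, and let $p$ satisfy Assumption~\ref{as:cover}. If $L_p(f_\theta)\le\alpha\eta^2$, then $L_q(f_\theta)\le4\epsilon^2$ for every distribution $q$ on $\mathcal{X}_n$.
\end{corollary}

\begin{proof}
The hypotheses give $|f_\theta-f_{\theta^*}|\le\eta$ on $\mathcal{S}$. Thus, the table $\tilde f=f_{\theta^*}$ is accurate for both layers, and its extension is within $\epsilon$ of both on $\mathcal{X}_n$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Theorem~\ref{thm:main} has a quasi-polynomial cost, and it uses long contexts in which tokens repeat. We now show that the first feature is necessary, and that the cost can become exponential without the second.

\begin{theorem}
\label{thm:lower}
Let the noise be $\mathcal{N}(0,\sigma^2)$, and let $H\ge2$, $V\ge6$ and $B\ge16\epsilon H$. Suppose that a learner $(\epsilon,1/3)$-identifies the family (\ref{eq:model}) on $\mathcal{X}_n$ from $N$ observations with inputs in $\mathcal{X}_L$, where $L\ge1$ is any finite length. Write $N_0=\sigma^2/(144\epsilon^2)$.
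\begin{enumerate}
\item[(i)] Even with adaptive queries, $N\ge N_0\binom{V}{k}$ for every integer $1\le k\le\min\{\log_2H,n,V\}$.
\item[(ii)] Even with adaptive queries, $N\ge N_0\big(n/(H^2L)\big)^{2(H-1)}$.
\item[(iii)] If the inputs are i.i.d.\ sequences whose tokens are independent and uniform given the length, then $N\ge N_0(n/H^3)^{2(H-1)}$ for any distribution of lengths.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard instances are usual attention layers with one-hot embeddings. To compare the bounds, suppose in addition that $\sigma\ge\epsilon$, $H\ge\log(eVB/\epsilon)$, $\log_2H\le\min\{n,\sqrt V\}$ and $n\le V^{O(1)}$. Then, Theorem~\ref{thm:main} and part (i) show that the optimal number of observations at constant confidence is
\[
V^{\Theta(\log H)}\cdot\sigma^2/\epsilon^2,
\]
both for adaptive queries and for samples from the P\'olya urn. In contrast, for $H\le n^{1/4}$ and large $n$, parts (ii) and (iii) require $n^{\Omega(H)}N_0$ observations if the queries have length $O(H)$ or if the tokens are independent and uniform. Repetition in the training data is known empirically to promote in-context learning~\citep{chan}. In our setting, it provably reduces the exponent of the sample complexity from linear to logarithmic in $H$.

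\section{Function Identification with Continuous Tokens}
\label{sec:cont}

\subsection{Main Result}

We turn to the query model of \cite{bhattamishra,kimkim}, in which the learner may submit any sequence of vectors in $\mathbb{R}^d$. For a context $x_1,\dots,x_\ell$ and a final token $x_0$, the output is
\begin{align}
\label{eq:cont}
f_\theta(x_0,\dots,x_\ell)=\sum_{h=1}^H\frac{\sum_{i=0}^\ell\exp(x_i^\top W_hx_0)\,v_h^\top x_i}{\sum_{i=0}^\ell\exp(x_i^\top W_hx_0)} .
\end{align}

\begin{assumption}
\label{as:norm}
$\|W_h\|_{\mathrm{op}}\le R$ for all $h$, and $\sum_{h=1}^H\|v_h\|_2\le B$.
\end{assumption}

Let $\mathcal{X}$ be the set of sequences with $\ell\le n$ and $\|x_i\|_2\le1$ for all $i$. Discretizing the ball gives a vocabulary of size exponential in $d$, so Theorem~\ref{thm:main} is not enough. Instead, we use Algorithm~\ref{alg:extend} to sparsify the coordinates of the tokens as well. Let $0<\epsilon\le B$ and $\lambda=\log(H+d+n+R+B/\epsilon)$.

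\begin{theorem}
\label{thm:cont}
Under Assumption~\ref{as:norm}, there is a learner that $(\epsilon,\delta)$-identifies the family (\ref{eq:cont}) on $\mathcal{X}$ using
\[
\exp(O(\lambda^3))\left(1+\frac{\sigma^2}{\epsilon^2}\right)\log\frac2\delta
\]
non-adaptive queries. Each query has at most $2n+1$ tokens, all of norm $O(\lambda\sqrt d)$. Each prediction takes time $\exp(O(\lambda^3))$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:cont}}

We reduce the evaluation of $f_{\theta^*}$ on a given input in $\mathcal{X}$ to its evaluation on a fixed set of sequences.

First, round every coordinate toward zero to a multiple of $\tau$, where $1/\tau=\lceil2B(1+4R)\sqrt d/\epsilon\rceil$. Each token stays in the unit ball and moves by at most $\tau\sqrt d$. Thus, each logit changes by at most $2R\tau\sqrt d$, and each attention distribution changes by at most $4R\tau\sqrt d$ in $\ell_1$ norm. The output changes by at most $B(1+4R)\tau\sqrt d\le\epsilon/2$.

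Second, take the grid points in the unit ball as the vocabulary. Then, (\ref{eq:cont}) has the form (\ref{eq:model}) and satisfies Assumption~\ref{as:bounded}. Define $t_1,r_1,\eta_1$ by (\ref{eq:params}), with $n$ in place of $V$ and $\epsilon/2$ in place of $\epsilon$. Thus, $r_1=O(\lambda)$ and $\eta_1=(\epsilon/2)n^{-2r_1}$. The bound in Lemma~\ref{lem:rank} does not depend on the vocabulary size, so the computation (\ref{eq:thin}) shows that all splice matrices are $\eta_1$-thin. The context has at most $n$ distinct tokens. By Lemma~\ref{lem:extend} with $L=s=n$, it suffices to evaluate $f_{\theta^*}$ to within $\eta_1$ on contexts with at most $r_1$ distinct tokens and length at most $2n$.

Such an input is described by grid points $x_0,x_1,\dots,x_{r_1}$ in the unit ball and multiplicities $\mu\in\mathbb{N}^{r_1}$ with $\|\mu\|_1\le2n$. The logit $x_0^\top W_hx_0$ is quadratic in $x_0$, which would obstruct a rank bound. We eliminate it by changing variables to $u_i=x_i-x_0$. With $U=(u_1,\dots,u_{r_1})\in\mathbb{R}^{r_1d}$, the output equals
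\begin{align}
\label{eq:g}
g_\mu(U,x_0)=\sum_{h=1}^Hv_h^\top x_0+\sum_{h=1}^H\frac{\sum_{i=1}^{r_1}\mu_i\exp(u_i^\top W_hx_0)\,v_h^\top u_i}{1+\sum_{i=1}^{r_1}\mu_i\exp(u_i^\top W_hx_0)} .
\end{align}
This identity holds for all real $U$ and $x_0$, so every value of $g_\mu$ can be queried. Let $\rho=4r_1\sqrt d$. The inputs that we need satisfy $\|U\|_1,\|x_0\|_1\le\rho/2$. We identify grid vectors with integer vectors by dividing by $\tau$, so that Section~\ref{sec:extend} applies to each argument of $g_\mu$.

\begin{lemma}
\label{lem:contrank}
Let $\|U\|_1,\|x_0\|_1\le\rho$. For all integers $t\ge24$ and $k\ge1$, the splice matrices of $g_\mu(\cdot,x_0)$ at $U$ and of $g_\mu(U,\cdot)$ at $x_0$, when defined, are entrywise within $2\rho B3^{-k}$ of matrices of rank at most
\[
2+2Hr_1\big(k(4R\rho^2+1)\big)^{r_1}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cont}. Now, for a constant $C\ge24$, let
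\[
t_2=\lceil C\lambda^2\rceil,\qquad r_2=4t_2,\qquad\eta_2=\eta_1(r_1d)^{-4r_2},\qquad k=\lceil\log_3(2\rho B/\eta_2)\rceil .
\]
Then, $k=O(\lambda t_2)$, and the logarithm of the rank in Lemma~\ref{lem:contrank} is $O(\lambda(\lambda+\log t_2))$. For a sufficiently large universal $C$, this is less than $t_2/8-\log4$. Thus, with code length $t_2$, all these splice matrices are $\eta_2$-thin.

Suppose that we know $g_\mu(U,x_0)$ to within $\eta_2$ on the set $\mathcal{Q}$ of all triples $(\mu,U,x_0)$, with $U$ and $x_0$ on the grid, such that
\[
\|\mu\|_1\le2n,\qquad\|U\|_1,\|x_0\|_1\le\rho,\qquad\|U\|_0,\|x_0\|_0\le r_2 .
\]
Apply Lemma~\ref{lem:extend} in the variable $x_0$. It gives estimates with error at most $(r_1d)^{2r_2}\eta_2$ for all these $U$ and all grid points with $\|x_0\|_1\le\rho/2$. Use these estimates as the table, and apply Lemma~\ref{lem:extend} in the variable $U$. It gives error at most $(r_1d)^{4r_2}\eta_2=\eta_1$ whenever $\|U\|_1,\|x_0\|_1\le\rho/2$, as required.

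Finally, we have
\[
|\mathcal{Q}|\le(2n+1)^{r_1}(1+2r_1d\rho/\tau)^{2r_2}=\exp(O(\lambda^3))\qquad\text{and}\qquad\epsilon/\eta_2=\exp(O(\lambda^3)).
\]
Averaging $\lceil(1+2\sigma^2/\eta_2^2)\log(2|\mathcal{Q}|/\delta)\rceil$ queries at each point of $\mathcal{Q}$ gives accuracy $\eta_2$ everywhere on $\mathcal{Q}$ with probability at least $1-\delta$. The queried tokens $x_0$ and $x_0+u_i$ have norm at most $2\rho$. The three nested recursions make $\exp(O(\lambda^3))$ calls, each involving a matrix of size $\exp(O(\lambda^2))$. \qed

\section{Conclusion}

We have shown that the instability of the parameters of multi-head attention does not prevent learning the function from noisy data. Contexts with few distinct tokens determine the layer on all inputs, and over a finite vocabulary the resulting quasi-polynomial cost is necessary.

Our results concern a single layer without positional encoding. Some restriction on positions is needed, since one head whose weights and values depend arbitrarily on position can test whether the input equals a secret string. Our predictor is not itself an attention layer, and the constants in our exponents are large. We do not know whether the $\log\log$ term in Theorem~\ref{thm:main} is needed, or whether the bound in Theorem~\ref{thm:cont} can be made polynomial.

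\appendix

\section{Additional Related Work}
\label{app:related}

\textbf{Rank methods.}
A splice matrix is a submatrix of the Hankel matrix $G(y+y')$, whose rank governs the exact learning of weighted automata~\citep{beimel}. The observation that a low-rank matrix cannot have a large diagonal and small off-diagonal entries is classical; our choice of submatrix resembles a fooling set in communication complexity~\citep{dhs}.

\textbf{Small-support identification.}
The principle that an object of complexity $K$ is determined by its behavior on $O(\log K)$ coordinates at a time appears in sparse interpolation~\citep{roth} and in polynomial identity testing~\citep{ass,forbes}. These results are exact and algebraic. \citet{wy} prove a noise-tolerant version for distributions on $K$ discrete strings. Our parameters are real and may be arbitrarily close to one another, so we cannot isolate one component at a time.

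\textbf{Novelty.}
The goal of function identification comes from~\cite{xu}, whose analysis also controls a product without identifying its factors. The expansions in Lemmas~\ref{lem:rank} and~\ref{lem:contrank} are of the kind used in the fast multipole method~\citep{greengard}. The use of square nodes in Appendix~\ref{app:lower} follows the dual polynomial for OR in~\cite{spalek}. As far as we know, the recursive extension in Lemma~\ref{lem:extend} and Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:cont} are new.

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Coverage for the Two Example Distributions}
\label{app:urn}

A sparse context can be described by $r$ slots, each of which is empty or holds a token and a multiplicity in $[2n]$. Thus, $|\mathcal{S}|\le V(2nV+1)^r\le(3nV)^{r+1}$, which handles the uniform distribution.

In the P\'olya urn, if token $j$ has appeared $l$ times among the first $i-1$ context tokens, then it appears next with probability $(l+1/V)/i$. A vector $z$ with $\|z\|_1=\ell$ arises from $\ell!/\prod_jz_j!$ sequences, all equally likely. Thus, given the length $\ell$, its probability is
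\[
\prod_{j:z_j>0}\frac{1}{z_j!}\prod_{l=0}^{z_j-1}\Big(l+\frac1V\Big)\ge\prod_{j:z_j>0}\frac{1}{Vz_j}.
\]
For $(a,z)\in\mathcal{S}$, it follows that $p(a,z)\ge V^{-1}(2n+1)^{-1}(2nV)^{-r}\ge(3nV)^{-(r+1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:splice}}
\label{app:splice}

If $c_i=c_i'$, then (\ref{eq:splice}) leaves group $i$ unchanged. Otherwise, it doubles $z^{i,c_i}$ and deletes $z^{i,1-c_i}$, which removes $b$ coordinates from the support. The latter happens for at least $t/4$ groups. Since $s>4t$, we have $b\ge s/(8t)$, so at least $s/32$ coordinates are removed.

Within a pair, doubling one member and deleting the other increases the $\ell_1$ norm by at most the difference of their magnitudes. The magnitudes are sorted, so the total increase is at most
\[
\sum_{l=1}^{tb}\big(|z_{j_{2l}}|-|z_{j_{2l-1}}|\big)\le|z_{j_{2tb}}| .
\]
Since $2tb\le s/2$, at least $s/2$ entries have magnitude at least $|z_{j_{2tb}}|$. Thus, $|z_{j_{2tb}}|\le2\|z\|_1/s$. \qed

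\subsection{Proof of Lemma~\ref{lem:median}}
\label{app:median}

Let $M_0$ have rank less than $m/4$ and be entrywise within $\eta$ of $M$. The symmetric part of $M_0$ has rank less than $m/2$. Thus, it has fewer than $m/2$ positive eigenvalues and fewer than $m/2$ negative ones, so $\operatorname{med}(M_0)=0$.

Let $E=\hat M+\mu I-M_0$. Its diagonal entries have magnitude at most $\eta$, and its other entries have magnitude at most $\kappa+\eta$. The same holds for its symmetric part, whose operator norm is therefore at most $(m-1)\kappa+m\eta$. By Weyl's inequality,
\[
|\operatorname{med}(\hat M)+\mu|=|\operatorname{med}(M_0+E)-\operatorname{med}(M_0)|\le(m-1)\kappa+m\eta,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:extend}}
\label{app:extend}

The claim is immediate if $\|z\|_0\le r$. Otherwise, consider a path from the root of the recursion tree to a leaf, and let $s_1,\dots,s_l$ be the support sizes at its internal nodes. By Lemma~\ref{lem:splice}, $s_{i+1}\le\frac{31}{32}s_i$. Also, $s_1\le s$ and $s_l>r\ge96$. Thus,
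\[
l\le1+32\log(s/r)\le32\log s\qquad\text{and}\qquad\sum_{i=1}^l\frac{2}{s_i}\le\frac{64}{r}<\log2 .
\]
By the second inequality and Lemma~\ref{lem:splice}, every input in the tree has $\ell_1$ norm at most $2L$. Hence, the hypotheses apply at every node.

We claim that the error at a node of height at most $i$ is at most $\kappa_i=(2m)^i\eta$. This holds at the leaves. For the inductive step, Lemma~\ref{lem:median} and the accuracy of the eigenvalue computation bound the error by $(m-1)\kappa_i+(m+1)\eta\le2m\kappa_i$.

Since $t\ge24$, we have $2m\le e^{t/4}$. Thus, the error at the root is at most $e^{8t\log s}\eta=s^{2r}\eta$. Each node has fewer than $m^2\le e^{t/2}$ children, so the tree has at most $2e^{16t\log s}=2s^{4r}$ nodes. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

Fix a head $h$, and let $B_h=\max_{a,j}|v_h(a,j)|$. Its numerator and denominator in (\ref{eq:model}) are affine in the context. Thus, by (\ref{eq:splice}), its contribution to the splice matrix is
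\[
M_{cc'}=\frac{P_c+P'_{c'}}{Q_c+Q'_{c'}},
\]
where $P_c,Q_c$ collect the terms from the final token and the row part, and $P'_{c'},Q'_{c'}$ collect those from the column part. We have $Q_c>0$ and $Q'_{c'}\ge0$. Also, $|M_{cc'}|\le B_h$, since $M_{cc'}$ is a weighted average of values.

Write $Q_c=\omega^\circ+\sum_{i=1}^t\omega^{i,c_i}$, where $\omega^\circ$ is the total weight of $z^\circ$ and the final token, and $\omega^{i,0},\omega^{i,1}$ are the total weights of $z^{i,0},z^{i,1}$. If $\omega$ is the largest summand, then $Q_c\in[\omega,(t+1)\omega]$. There are at most $2t+1$ possible values of $\omega$. Thus, the rows can be partitioned into at most $(2t+1)\lceil\log_2(t+1)\rceil\le t^2$ classes, in each of which all $Q_c$ lie in one interval $[\gamma,2\gamma]$ with $\gamma>0$.

Fix a class, and let $\bar Q=3\gamma/2$ and $\zeta_{cc'}=(\bar Q-Q_c)/(\bar Q+Q'_{c'})$. Then, $|\zeta_{cc'}|\le1/3$ for every row in the class and every column. Since $Q_c+Q'_{c'}=(\bar Q+Q'_{c'})(1-\zeta_{cc'})$, summing a geometric series gives
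\[
(1-\zeta_{cc'}^k)M_{cc'}=(P_c+P'_{c'})\sum_{l=0}^{k-1}\frac{(\bar Q-Q_c)^l}{(\bar Q+Q'_{c'})^{l+1}} .
\]
The left side is within $3^{-k}B_h$ of $M_{cc'}$. The right side is a sum of $2k$ products of a function of $c$ and a function of $c'$, so it has rank at most $2k$. Stacking the classes and summing over the heads gives rank at most $2Hkt^2$ and error at most $3^{-k}\sum_hB_h\le3^{-k}B$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We may assume that $\sigma>0$. Let $\mathbb{E}_0$ denote expectation when the true layer is identically zero. We first claim that if $g$ is a pointwise limit of layers in the family, and $|g(x)|>2\epsilon$ for some $x\in\mathcal{X}_n$, then
\begin{align}
\label{eq:test}
\mathbb{E}_0\sum_{i=1}^Ng(x_i)^2\ge\frac{4\sigma^2}{9}.
\end{align}
Suppose that $g$ itself is in the family. The event $|\hat f(x)|\le\epsilon$ has probability at least $2/3$ under the zero layer and at most $1/3$ under $g$. By Pinsker's inequality, the KL divergence from the first law of the observations to the second is at least $2/9$. By the chain rule, it equals $\mathbb{E}_0\sum_ig(x_i)^2/(2\sigma^2)$, which gives (\ref{eq:test}). Since $\mathcal{X}_L$ is finite, the inequality passes to pointwise limits.

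In the constructions below, the weight and value of a token do not depend on the final token. We let $A(x)$ be the set of all tokens in $x$, including the final one.

\textbf{Part (i).} Fix $T\subseteq[V]$ with $|T|=k$. For each $J\subseteq T$, take a head that gives tokens in $J$ weight $1$ and value $3\epsilon(-1)^{|T\setminus J|}$, and gives all other tokens weight $W$ and value $0$. There are $2^k\le H$ such heads, and Assumption~\ref{as:bounded} holds. As $W\to\infty$, their sum converges to
\[
g_T(x)=3\epsilon\sum_{J\subseteq T}(-1)^{|T\setminus J|}\mathbf{1}[A(x)\subseteq J]=3\epsilon\cdot\mathbf{1}[A(x)=T].
\]
Since $1\le k\le n$, this function equals $3\epsilon$ somewhere in $\mathcal{X}_n$. Also, $\sum_Tg_T(x)^2\le9\epsilon^2$ for every $x$. Summing (\ref{eq:test}) over $T$ gives $9\epsilon^2N\ge\frac49\sigma^2\binom Vk$, which implies (i).

\textbf{Parts (ii) and (iii).} Let $D=H-1$. By partial fractions,
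\[
\phi(u):=\prod_{i=1}^D\frac{i^2u}{1+i^2u}=\sum_{i=0}^D\frac{\beta_i}{1+i^2u},\qquad\text{where}\quad\beta_0=1,\quad\beta_i=-\prod_{j\in[D]\setminus\{i\}}\frac{j^2}{j^2-i^2}\quad(i\ge1).
\]
For $i\ge1$, we have $|\beta_i|=2(D!)^2/((D-i)!\,(D+i)!)\le2$. Furthermore, $0\le\phi(u)\le(D^2u)^D$ for $u\ge0$, and
\[
\phi(1)\ge\prod_{i=1}^\infty(1+i^{-2})^{-1}=\frac{\pi}{\sinh\pi}>\frac14 .
\]

For $i=0,\dots,D$, let head $i$ give token $1$ weight $1$ and value $8\epsilon\beta_i$. Let it give token $2$ weight $i^2/n+1/W$ and value $0$, and all other tokens weight $W$ and value $0$. Assumption~\ref{as:bounded} holds since $B\ge16\epsilon H$. Let $n_1,n_2$ count the occurrences of tokens $1,2$ in $x$, including the final position. As $W\to\infty$, the layer converges to
\[
g(x)=\begin{cases}8\epsilon\,\phi\big(n_2/(nn_1)\big)&\text{if }A(x)\subseteq\{1,2\}\text{ and }n_1\ge1,\\0&\text{otherwise.}\end{cases}
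\]
On the input consisting of $n$ copies of token $2$ followed by token $1$, we have $g=8\epsilon\phi(1)>2\epsilon$, so (\ref{eq:test}) applies. On any input with context length $\ell$ and $n_1\ge1$, we have $n_2\le\ell$. Thus,
\[
g(x)^2\le64\epsilon^2(D^2\ell/n)^{2D}\cdot\mathbf{1}[A(x)\subseteq\{1,2\}] .
\]
Using $\ell\le L$ and $D\le H$ in (\ref{eq:test}) gives (ii).

For (iii), given $\ell$, the indicator has probability $(2/V)^{\ell+1}\le e^{-\ell}$. Since $e^{-\ell}\ell^{2D}\le(2D/e)^{2D}\le D^{2D}$, we have $\mathbb{E}_0[g(x_i)^2]\le64\epsilon^2(D^3/n)^{2D}$. Now, (\ref{eq:test}) gives (iii). \qed

\section{Proof of Lemma~\ref{lem:contrank}}
\label{app:cont}

The first sum in (\ref{eq:g}) is affine in each argument, so it contributes rank at most $2$. Fix a head $h$. Whichever argument is spliced, the logits $u_i^\top W_hx_0$ and the values $v_h^\top u_i$ are affine in it. Thus, the fraction in (\ref{eq:g}) contributes $M_{cc'}=P_{cc'}/Q_{cc'}$, where
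\[
P_{cc'}=\sum_{i=1}^{r_1}\mu_ie^{\psi_{ci}+\psi'_{c'i}}(\nu_{ci}+\nu'_{c'i}),\qquad Q_{cc'}=1+\sum_{i=1}^{r_1}\mu_ie^{\psi_{ci}+\psi'_{c'i}} .
\]
Here, $\psi_c,\nu_c$ depend only on the row part, and $\psi'_{c'},\nu'_{c'}$ depend only on the column part. The matrix $P$ has rank at most $2r_1$. The row and column parts each have $\ell_1$ norm at most $\rho$, so $\|\psi_c\|_\infty\le R\rho^2$ and $|M_{cc'}|\le2\rho\|v_h\|_2$.

Cover $[-R\rho^2,R\rho^2]^{r_1}$ by at most $(4R\rho^2+1)^{r_1}$ cubes of side $1/2$, and partition the rows according to the cube containing $\psi_c$. For a cube with center $\bar\psi$, define
\[
\bar Q_{c'}=1+\sum_{i=1}^{r_1}\mu_ie^{\bar\psi_i+\psi'_{c'i}},\qquad\zeta_{cc'}=\sum_{i=1}^{r_1}\frac{\mu_ie^{\bar\psi_i+\psi'_{c'i}}}{\bar Q_{c'}}\big(1-e^{\psi_{ci}-\bar\psi_i}\big).
\]
Then, $Q_{cc'}=\bar Q_{c'}(1-\zeta_{cc'})$, and $|\zeta_{cc'}|\le e^{1/4}-1<1/3$ for the rows in this class. Thus,
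\[
(1-\zeta_{cc'}^k)M_{cc'}=\frac{P_{cc'}}{\bar Q_{c'}}\sum_{l=0}^{k-1}\zeta_{cc'}^l,
\]
and the left side is within $2\rho\|v_h\|_23^{-k}$ of $M_{cc'}$.

The sum over $l$ is a polynomial of degree less than $k$ in the $r_1$ row variables $1-e^{\psi_{ci}-\bar\psi_i}$, with coefficients that depend only on the column. It has at most $k^{r_1}$ monomials, so it has rank at most $k^{r_1}$. Rank is submultiplicative under entrywise products, so the right side has rank at most $2r_1k^{r_1}$. Stacking the classes and summing over the heads completes the proof. \qed

\end{document}
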